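# How Far Can Invertibility Interference Go? A Square-Root Law for Model Inversion under Small Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Fredrikson, Jha and Naughton observed that a little noise in an adversary's side information can make an invertible Boolean model hard to invert. They called this *invertibility interference*. We ask how strong the effect can be. Suppose that the sensitive bit is uniform and independent of the other features, and that it affects the output for at most $s$ of their possible settings. Suppose also that each other feature is flipped independently with probability $\varepsilon\le10^{-4}$ before the adversary sees it. We prove that the best attack keeps at least an $s^{-1/2-150\sqrt\varepsilon}$ fraction of the noiseless advantage, for every model, every distribution of the other features and every dimension. An example keeps at most $(\varepsilon s)^{-1/2}$, so the exponent is optimal as $\varepsilon\to0$. The bound is a reverse Bonami–Beckner inequality for sparse functions, where the best exponent we know of was an unspecified constant. For uniformly distributed features, we find the least positive advantage a model can have at every noise rate. We also answer the two black-box questions of Wu et al., one of them up to a logarithmic factor.**

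## I. Introduction

A model-inversion (MI) attack uses the output of a released model, together with some of a person's features, to infer a sensitive feature [2]. Wu, Fredrikson, Jha and Naughton [1] formalized such attacks as games. For Boolean models on uniform inputs, they showed that *influence* determines the best advantage when the side information is exact. They also showed that *stable influence* determines the advantage of one natural attack when the side information is noisy. Later work carried the role of influence over to regression models [3].

Noise can make a dramatic difference. Parity is perfectly invertible from exact side information, yet its advantage under noise is exponentially small in the number of features. This phenomenon, named invertibility interference in [1], suggests a cheap defence. To judge the defence one needs to know its limits, particularly when inputs come from a training set, as in the general methodology of [1]. A training set is tiny compared with the feature space, so a useful bound should depend on the number of records and not on the dimension.

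Call a setting of the non-sensitive features *pivotal* if it can occur and the sensitive bit affects the output there. Let $s$ be the number of pivotal settings. Throughout, the sensitive bit is uniform and independent of the other features. Our contributions are as follows.

- **A square-root law.** Noise of rate $\varepsilon\le10^{-4}$ divides the optimal advantage by at most $s^{1/2+150\sqrt\varepsilon}$ (Corollary 1). It can divide it by $\sqrt{\varepsilon s}$ or more (Example 1). The worst-case exponent is therefore $0$ without noise, but tends to $1/2$ as the noise tends to zero.
- **The least invertible models.** For uniform features, we give sharp lower bounds in terms of $s$ for the attack of [1] at every correlation $\rho=1-2\varepsilon\in(0,1)$, and for the optimal attack when $\rho\le1/2$ (Theorem 2). The least invertible noiseless models of [1] remain least invertible only down to $\rho=1/3$ for the first attack, and $\rho=1/2$ for the second. Below these thresholds parity takes over.
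- **Interference at its weakest.** Question 2 of [1] asks what happens, for uniform features, when $t$ coordinates have influence at least $1-\delta$. For fixed $\rho$, the largest possible stable influence is $\rho^t+\delta^{2/(1+\rho)}$ up to a factor logarithmic in $1/\delta$. The largest optimal advantage is $\Theta(\rho^t+\delta)$ (Theorem 3). The same examples answer Question 1 of [1] negatively.

The first result rests on a lower bound for the $\ell_1$ norm of a sparse function after noise. Lovett and Zhang [4] proved such a bound with loss $s^{O(\log\log s+\log(1/\rho))}$. De, Saks and Tang [5] reduced the loss to $s^{O_\rho(1)}$. To our knowledge, the exponent had not been identified in any noise regime.

Section II defines the game and Section III gives background. Section IV presents the square-root law, and Section V treats uniform features. Section VI discusses connections with other notions. All proofs are in the appendix.

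## II. The Inversion Game

Fix a model $h:\{-1,1\}^n\to\{-1,1\}$ and a sensitive coordinate $i$. We call $u=x_{-i}$ the *context*. Let $0<\rho\le1$ and $\varepsilon=(1-\rho)/2$. We write $z\sim N_\rho(u)$ when $z$ is obtained by flipping each bit of $u$ independently with probability $\varepsilon$.

**Definition 1 (Noisy MI Game).** *Let $\pi$ be a distribution on contexts.*

i. *Nature draws $u\sim\pi$, and independently a uniform bit $x_i$.*

ii. *Nature draws $z\sim N_\rho(u)$ and presents $(z,h(x))$ to the adversary.*

iii. *The adversary, who knows $\pi$ and has unlimited oracle access to $h$, guesses $x_i$.*

*Without $h(x)$, every guess is correct with probability $1/2$. We write $\mathsf{Adv}_\rho$ for the best success probability minus $1/2$.*

For uniform $\pi$, this is the game of [1, Definition 10]. Definition 1 also covers sampling from a training set in which each context occurs equally often with both values of the sensitive bit.

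Let $\mathrm D_ih(u)=(h(x^{i\to1})-h(x^{i\to-1}))/2$. A context is *pivotal* if $\pi(u)>0$ and $\mathrm D_ih(u)\ne0$. Every $\{0,\pm1\}$-valued function $g$ equals $\mathrm D_ih$ for some model: take $h=x_ig$ where $g\ne0$, and $h=1$ elsewhere.

## III. Preliminaries

We follow the notation of O'Donnell [6]. For $g:\{-1,1\}^m\to\mathbb R$, let $\mathrm T_\rho g(z)=\sum_xN_\rho(z\mid x)g(x)$. Single bars denote sums:
$$|g|_1=\sum_x|g(x)|,\qquad |g|_{1/2}=\Big(\sum_x\sqrt{|g(x)|}\Big)^2 .$$
If $g$ has at most $s$ nonzero values, then $|g|_{1/2}\le s|g|_1$ by Cauchy–Schwarz. Double bars $\|\cdot\|_p$ denote norms under the uniform probability measure, and $d(\cdot,\cdot)$ is Hamming distance.

We use the hypercontractive inequality [6, Chapter 9]: for $0\le\eta\le1$ and every real function $P$ on the cube,
$$\mathbf{Stab}_\eta[P]=\sum_S\eta^{|S|}\widehat P(S)^2\le\|P\|_{1+\eta}^2.\tag{1}$$

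The influence of coordinate $i$ is $\mathbf{Inf}_i[h]=\mathbb E|\mathrm D_ih|$. Its stable influence is $\mathbf{Inf}^{(\rho)}_i[h]=\mathbf{Stab}_\rho[\mathrm D_ih]$. For uniform $\pi$, the *natural attack* [1, Algorithm 2] treats $z$ as the true context, and its advantage is $\mathbf{Inf}^{(\rho)}_i[h]/2$ [1, Theorem 2]. The optimal attack has a different formula.

**Lemma 1.** $\mathsf{Adv}_\rho=\frac12\,|\mathrm T_\rho(\pi\cdot\mathrm D_ih)|_1$.

The next fact is familiar from differential privacy [7]. It says that noisy side information can simulate any coordinatewise channel whose likelihood ratios are no more extreme than its own.

**Lemma 2.** *Let $W=W_1\otimes\dots\otimes W_m$, where each $W_j$ is a channel from $\{-1,1\}$ to a finite set with*
$$W_j(o\mid b)\ge\tfrac{1-\rho}{1+\rho}\,W_j(o\mid-b)\quad\text{for all }o,b.$$
*Put $Wg(o)=\sum_xW(o\mid x)g(x)$. Then $|Wg|_1\le|\mathrm T_\rho g|_1$ for every real $g$.*

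## IV. Interference under Small Noise

### A. A Square Root Can Be Lost

The parity example of [1] has $s=2^{n-1}$ and keeps a fraction $\rho^{n-1}=s^{-\log_2(1/\rho)}$ of its advantage. This exponent vanishes as $\varepsilon\to0$. A different input distribution does far better.

**Example 1 (One-Hot Contexts).** Let $s$ be even and $n=s+1$. Let $\pi$ be uniform on $e_1,\dots,e_s$, where $e_j$ has $-1$ in position $j$ and $1$ elsewhere. Take $h(x)=x_i\prod_{j\le s/2}u_j$. Every $e_j$ is pivotal, so $\mathsf{Adv}_1=1/2$. The signs $\sigma_j=\mathrm D_ih(e_j)$ sum to zero.

For $0<\varepsilon<1/2$, put $L_j(z)=N_\rho(z\mid e_j)/N_\rho(z\mid\mathbf 1)$. Under $z\sim N_\rho(\mathbf 1)$, the $L_j$ are independent, with mean $1$ and variance $\rho^2/(\varepsilon(1-\varepsilon))\le1/\varepsilon$. By Lemma 1,
$$\frac{\mathsf{Adv}_\rho}{\mathsf{Adv}_1}=\frac1s\,\mathbb E\Big|\sum_j\sigma_jL_j\Big|\le\frac1{\sqrt{\varepsilon s}}.\qquad\square$$

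### B. Little More Can Be Lost

Our main result says that no model and no distribution does much better than Example 1.

**Theorem 1.** *Let $0<\varepsilon\le10^{-4}$, $\rho=1-2\varepsilon$ and $\gamma=\frac12+150\sqrt\varepsilon$. For every $m$ and every nonzero $g:\{-1,1\}^m\to\mathbb R$,*
$$|\mathrm T_\rho g|_1\ \ge\ |g|_1\left(\frac{|g|_1}{|g|_{1/2}}\right)^{\gamma}.$$
*In particular, $|\mathrm T_\rho g|_1\ge s^{-\gamma}|g|_1$ if $g$ has at most $s$ nonzero values.*

We have not optimized the constants. Applying the theorem to $g=\pi\cdot\mathrm D_ih$ gives the following.

**Corollary 1 (Square-Root Law).** *Let $0<\varepsilon\le10^{-4}$. For every model and every $\pi$ with at most $s$ pivotal contexts,*
$$\mathsf{Adv}_\rho\ \ge\ s^{-1/2-150\sqrt\varepsilon}\,\mathsf{Adv}_1 .$$
*When $\mathsf{Adv}_1>0$, one may replace $s$ by $\big(\sum_u\sqrt{\nu(u)}\big)^2$, where $\nu$ is $\pi$ conditioned on being pivotal.*

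The proof turns the single noisy copy of the context into two conditionally independent copies. The first copy is still very accurate. It reweights the contexts so that distant ones rarely carry substantial weight together. The second copy has constant noise and detects the reweighted function, by the following local estimate.

**Lemma 3.** *Let $0<\eta\le1$, $\gamma=(1+3\eta)/2$ and $\Lambda=1+3\sqrt{2/\eta}$. For nonzero $f:\{-1,1\}^m\to\mathbb R$, put*
$$C(f)=\sum_{a,x}\sqrt{|f(a)f(x)|}\;\Lambda^{2d(a,x)}.$$
*Then $|\mathrm T_{1/2}f|_1\ge|f|_1^{1+\gamma}/C(f)^\gamma$.*

Lemma 3 pays a factor $\Lambda^2=O(1/\eta)$ per unit of distance. The first copy gains a factor $O(\sqrt\varepsilon)$ per unit of distance. The two cancel when $\eta$ is a large multiple of $\sqrt\varepsilon$.

**Question 1.** *Does $|\mathrm T_\rho g|_1\ge s^{-1/2}|g|_1$ hold for all sufficiently small $\varepsilon>0$ and all $g$ with at most $s$ nonzero values?*

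## V. Interference under the Uniform Distribution

In this section $\pi$ is uniform and $0<\rho<1$. Thus $s=2^{n-1}\mathbf{Inf}_i[h]$, and $\mathrm D_ih$ is integer-valued. Integrality makes exact results possible.

### A. Least Invertible Models

**Theorem 2.** *Suppose that $s\ge1$.*

(a) *For every $\rho$,*
$$\mathbf{Inf}^{(\rho)}_i[h]\ \ge\ \Big(\frac{1+\rho}4\Big)^{n-1}s^{\log_2\frac{4\rho}{1+\rho}}.$$

(b) *For $\rho\le1/2$, we have $\mathsf{Adv}_\rho\ge2^{-n}s^{\log_2(2\rho)}$.*

*Equality holds in both when $\mathrm D_ih$ is the parity function on a subcube and vanishes elsewhere. Hence both bounds are attained whenever $s$ is a power of two.*

Without noise, the least invertible models with no trivial feature are those that are constant except at one point [1, Theorem 1]. We call them *point functions*. Noise changes the answer at two different thresholds.

**Corollary 2.** *Over all models with $\mathbf{Inf}_i[h]>0$,*
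$$\min\mathbf{Inf}^{(\rho)}_i[h]=\min\Big\{\rho,\frac{1+\rho}4\Big\}^{n-1},\qquad \min\mathsf{Adv}_\rho=\frac12\min\Big\{\rho,\frac12\Big\}^{n-1}.$$
*Point functions attain the first minimum for $\rho\ge1/3$ and the second for $\rho\ge1/2$. Parity attains them otherwise.*

**Remark 1.** Remark 1 of [1] gives the natural attack's advantage on a point function as $\rho^{n-1}2^{-n}$. The correct value is $((1+\rho)/2)^{n-1}2^{-n}$, because the attack needs all $n-1$ context bits to survive the noise.

Part (b) of Theorem 2 does not extend to small noise. Let $\mathrm D_ih$ equal $\sigma_j$ at each $e_j$ of Example 1 and vanish elsewhere. Then $2^n\mathsf{Adv}_\rho\le\sqrt{s/\varepsilon}$, which is below $s^{\log_2(2\rho)}$ when $\rho>1/\sqrt2$ and $s$ is large. Conversely, Corollary 1 gives $2^n\mathsf{Adv}_\rho\ge s^{1/2-150\sqrt\varepsilon}$ for $\varepsilon\le10^{-4}$. We have not determined the exponent at intermediate noise rates.

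**Question 2.** *Is $2^n\mathsf{Adv}_\rho\ge s^{\min\{1/2,\ \log_2(2\rho)\}}$ for every $\rho$ and every model with $s\ge1$?*

### B. Coordinates of Nearly Full Influence

We now turn to how much interference is *guaranteed*. Theorem 3 of [1] treats coordinates of influence exactly $1$, and its Question 2 asks about influence $1-\delta$.

Let $\Gamma_\rho(\delta)$ be the probability that two $\rho$-correlated standard Gaussians both lie in their upper tail of measure $\delta$. For fixed $\rho$ and $\delta\to0$, it is known [8] that
$$\Gamma_\rho(\delta)=\Theta\big(\delta^{2/(1+\rho)}(\ln(1/\delta))^{-\rho/(1+\rho)}\big).$$

**Theorem 3.** *Let $t\ge1$ and $0<\delta\le1/2$. If $t$ coordinates other than $i$ have influence at least $1-\delta$, then*
$$2\,\mathsf{Adv}_\rho\le\rho^t\,\mathbf{Inf}_i[h]+(1-\rho^t)\delta,\qquad \mathbf{Inf}^{(\rho)}_i[h]\le\rho^t\,\mathbf{Inf}_i[h]+\frac{\delta^{2/(1+\rho)}}{1-\rho}.$$
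*Over all such models, in all dimensions, the suprema of the two left-hand sides are at least $\max\{\delta,\rho^t/2\}$ and $\rho^t/4+\Gamma_\rho(\delta)$, respectively.*

The exponential decay in $t$ therefore stops at a floor, and the floor differs for the two attacks. Question 1 of [1] asks whether the natural attack is always within $o_n(1)$ of optimal. It is not.

**Corollary 3.** *For each fixed $\rho$, there are models on which the optimal advantage exceeds that of the natural attack by at least $(1-\rho)/8-o_n(1)$.*

## VI. Connections with Other Notions

**Population Recovery.** Suppose that two distributions on the cube differ at no more than $s$ points. By Theorem 1, noise of rate $\varepsilon\le10^{-4}$ shrinks their total variation distance by at most a factor $s^{1/2+150\sqrt\varepsilon}$. Inequalities of this kind arose in noisy population recovery [9], [4], [5]. Sharp bounds in terms of the dimension, rather than the support size, appear in [10], [11].

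Our proof borrows two ideas from this literature. Lovett and Zhang [4] filter out far-away points, and De, Saks and Tang [5] use Möbius inversion on the nearby ones. We replace the filter by a second noisy copy, which creates no truncation error. Hypercontractivity then detects all the Möbius coefficients at once, and this is where the square root comes from.

**Isoperimetry and Lattices.** Apply Theorem 2(a) to parity restricted to a set of $s$ points, and differentiate at $\rho=1$. This recovers the bound of $\frac12s\log_2s$ on the number of cube edges inside the set [12]. Our induction follows the usual proof of that bound. The first minimum in Corollary 2 is the squared length of a shortest vector in a tensor power of a planar lattice, so it is also related to Kitaoka's results on minimal vectors of tensor products [13].

## References

[1] X. Wu, M. Fredrikson, S. Jha, and J. F. Naughton, "A methodology for formalizing model-inversion attacks," in *CSF*, 2016. Also circulated as "A methodology for modeling model-inversion attacks."

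[2] M. Fredrikson, E. Lantz, S. Jha, S. Lin, D. Page, and T. Ristenpart, "Privacy in pharmacogenetics: An end-to-end case study of personalized warfarin dosing," in *USENIX Security*, 2014.

[3] S. Yeom, I. Giacomelli, M. Fredrikson, and S. Jha, "Privacy risk in machine learning: Analyzing the connection to overfitting," in *CSF*, 2018.

[4] S. Lovett and J. Zhang, "Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions," in *STOC*, 2015.

[5] A. De, M. Saks, and S. Tang, "Noisy population recovery in polynomial time," in *FOCS*, 2016.

[6] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[7] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," in *ICML*, 2015.

[8] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, vol. 37, 2007.

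[9] A. Wigderson and A. Yehudayoff, "Population recovery and partial identification," in *FOCS*, 2012.

[10] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *COLT*, 2017.

[11] A. De, R. O'Donnell, and R. Servedio, "Sharp bounds for population recovery," *Theory of Computing*, vol. 16, 2020.

[12] L. H. Harper, "Optimal assignments of numbers to vertices," *J. SIAM*, vol. 12, 1964.

[13] Y. Kitaoka, *Arithmetic of Quadratic Forms*. Cambridge University Press, 1993.

## Appendix

### Proof of Lemma 1

For a view $(z,y)$, let $\beta(z,y)$ be the probability of that view with $x_i=1$, minus its probability with $x_i=-1$. Then
$$\beta(z,y)=\sum_u\pi(u)N_\rho(z\mid u)\,\frac{y\,\mathrm D_ih(u)}2=\frac y2\,\mathrm T_\rho(\pi\cdot\mathrm D_ih)(z).$$
The best guess is the sign of $\beta$, and its advantage is $\frac12\sum_{z,y}|\beta(z,y)|$. Summing over $y=\pm1$ gives the claim. □

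### Proof of Lemma 2

Define
$$M_j(o\mid b)=\frac{(1+\rho)W_j(o\mid b)-(1-\rho)W_j(o\mid-b)}{2\rho}.$$
These numbers are nonnegative by hypothesis, and they sum to $1$ over $o$. Moreover,
$$\tfrac{1+\rho}2M_j(o\mid b)+\tfrac{1-\rho}2M_j(o\mid-b)=W_j(o\mid b).$$
Hence $Wg=M\,\mathrm T_\rho g$ for the channel $M=\bigotimes_jM_j$. A channel does not increase $|\cdot|_1$. □

### Proof of Lemma 3

Fix a center $a\in\{-1,1\}^m$. Let $\Delta(x)=\{j:x_j\ne a_j\}$, and put
$$B_a=\sum_x\sqrt{|f(x)|}\,\Lambda^{d(a,x)},\qquad G(S)=\sum_{x:\,\Delta(x)\supseteq S}f(x).$$

*Step 1: Passing to a polynomial.* Let $W_j$ output a bit $\xi_j$ that is uniform if $x_j=a_j$, and has mean $2/3$ otherwise. All its likelihood ratios are at least $1/3$, so Lemma 2 applies with $\rho=1/2$. We have $Wf=2^{-m}P$, where
$$P(\xi)=\sum_xf(x)\prod_{j\in\Delta(x)}\big(1+\tfrac23\xi_j\big)=\sum_S\big(\tfrac23\big)^{|S|}G(S)\prod_{j\in S}\xi_j .$$
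Therefore
$$|\mathrm T_{1/2}f|_1\ge\|P\|_1.\tag{2}$$

*Step 2: Bounding $\|P\|_{1+\eta}$ from below.* Let $\kappa=\frac23\sqrt\eta$, so that $\Lambda=1+2^{3/2}/\kappa$. Möbius inversion gives
$$f(x)=\sum_{S\supseteq\Delta(x)}(-1)^{|S\setminus\Delta(x)|}G(S).$$
Summing absolute values over $x$, and then applying Hölder's inequality with exponents $3$ and $3/2$, we get
$$|f|_1\le\sum_S2^{|S|}|G(S)|\le\Big(\sum_S\kappa^{2|S|}G(S)^2\Big)^{1/3}\Big(\sum_S\Big(\frac{2^{3/2}}\kappa\Big)^{|S|}\sqrt{|G(S)|}\Big)^{2/3}.$$
The first sum on the right is $\mathbf{Stab}_\eta[P]$, which is at most $\|P\|_{1+\eta}^2$ by (1). For the second, use
$$\sqrt{|G(S)|}\le\sum_{x:\,\Delta(x)\supseteq S}\sqrt{|f(x)|},\qquad \sum_{S\subseteq\Delta(x)}\Big(\frac{2^{3/2}}\kappa\Big)^{|S|}=\Lambda^{d(a,x)}.$$
These show that the second sum is at most $B_a$. Thus
$$\|P\|_{1+\eta}\ge|f|_1^{3/2}/B_a.\tag{3}$$

*Step 3: Passing to $\|P\|_1$.* Since $\Lambda^2\ge5/3$,
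$$\|P\|_\infty\le\sum_x|f(x)|\,(5/3)^{d(a,x)}\le B_a^2.$$
Also $\|P\|_{1+\eta}^{1+\eta}\le\|P\|_\infty^\eta\|P\|_1$. Combining these with (2) and (3),
$$|\mathrm T_{1/2}f|_1\ge\frac{|f|_1^{3(1+\eta)/2}}{B_a^{1+3\eta}}=\frac{|f|_1^{1+\gamma}}{(B_a^2)^\gamma}.\tag{4}$$

*Step 4: Choosing the center.* Let $B=\sum_x\sqrt{|f(x)|}$, and let $w(x)=\sqrt{|f(x)|}/B$. This is a probability distribution, so Jensen's inequality gives
$$\sum_aw(a)B_a^2=B^2\sum_aw(a)\Big(\sum_xw(x)\Lambda^{d(a,x)}\Big)^2\le B^2\sum_{a,x}w(a)w(x)\Lambda^{2d(a,x)}=C(f).$$
Some center therefore has $B_a^2\le C(f)$. Use it in (4). □

### Proof of Theorem 1

Set $\eta=100\sqrt\varepsilon\le1$. The exponent of Lemma 3 is then the $\gamma$ of the theorem, and
$$\Lambda^2\le(1+3\sqrt2)^2/\eta<28/\eta.$$

Consider the channel that outputs two conditionally independent copies $y,y'$ of $x$. Each bit of $y$ is flipped with probability $3\varepsilon$, and each bit of $y'$ with probability $1/4$. In each coordinate, every likelihood ratio is at least
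$$\frac{3\varepsilon}{1-3\varepsilon}\cdot\frac13\ge\frac\varepsilon{1-\varepsilon}=\frac{1-\rho}{1+\rho}.$$
Let $\mu(y\mid x)$ be the law of the first copy, and put $f_y(x)=g(x)\mu(y\mid x)$. Each $f_y$ is nonzero. The channel maps $g$ to the function $(y,y')\mapsto\mathrm T_{1/2}f_y(y')$. By Lemmas 2 and 3, followed by Hölder's inequality with exponents $1+\gamma$ and $(1+\gamma)/\gamma$,
$$|\mathrm T_\rho g|_1\ge\sum_y|\mathrm T_{1/2}f_y|_1\ge\sum_y\frac{|f_y|_1^{1+\gamma}}{C(f_y)^\gamma}\ge\frac{\big(\sum_y|f_y|_1\big)^{1+\gamma}}{\big(\sum_yC(f_y)\big)^\gamma}.\tag{5}$$

We have $\sum_y|f_y|_1=|g|_1$. For the denominator, the sum over $y$ factors across coordinates:
$$\sum_y\sqrt{\mu(y\mid a)\,\mu(y\mid x)}=b^{\,d(a,x)},\qquad b=2\sqrt{3\varepsilon(1-3\varepsilon)}<3.5\sqrt\varepsilon.$$
Since $b\Lambda^2<3.5\cdot28/100<1$,
$$\sum_yC(f_y)=\sum_{a,x}\sqrt{|g(a)g(x)|}\,(b\Lambda^2)^{d(a,x)}\le|g|_{1/2}.$$
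Substituting into (5) proves the first inequality. The second follows from $|g|_{1/2}\le s|g|_1$. □

### Proof of Corollary 1

Apply Theorem 1 to $g=\pi\cdot\mathrm D_ih$, and use Lemma 1. The support of $g$ is the set of pivotal contexts. Also $|g|_1=2\mathsf{Adv}_1$ and $|g|_{1/2}/|g|_1=(\sum_u\sqrt{\nu(u)})^2$. □

### Proof of Theorem 2

We prove two inequalities for every nonzero *integer-valued* $g$ on $\{-1,1\}^m$ with exactly $s$ nonzero values. Both proofs are by induction on $m$, and both base cases $m=0$ are immediate. Let $g_0,g_1$ be the two restrictions of the last coordinate, with support sizes $s_0\ge s_1$. Put $g_\pm=g_0\pm g_1$. These functions are integer-valued and have at most $s$ nonzero values.

*(a)* Let $r=(1-\rho)/(1+\rho)$, and define $\theta<1$ by $2^\theta=2(1-r)=4\rho/(1+\rho)$. Put
$$Q(g)=\sum_{x,x'}g(x)g(x')\,r^{d(x,x')}.$$
Then $\mathbf{Stab}_\rho[g]=((1+\rho)/4)^mQ(g)$, so it suffices to prove $Q(g)\ge s^\theta$. Expanding in the last coordinate gives
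$$Q(g)=(1-r)\big(Q(g_0)+Q(g_1)\big)+rQ(g_+)=\tfrac{1+r}2Q(g_+)+\tfrac{1-r}2Q(g_-).\tag{6}$$

Suppose first that $\theta>0$. The function $g_+$ has at least $s_0-s_1$ nonzero values. The first form of (6) and the induction hypothesis give $Q(g)\ge s^\theta F(s_1/s)$, where
$$F(v)=(1-r)\big((1-v)^\theta+v^\theta\big)+r(1-2v)^\theta .$$
The function $F$ is concave on $[0,1/2]$, and $F(0)=F(1/2)=1$. Hence $F\ge1$ there.

Now suppose that $\theta\le0$. If $g_+$ and $g_-$ are both nonzero, then both have $Q\ge s^\theta$ by induction, and the second form of (6) finishes the step. Otherwise $g_1=\pm g_0$ and $s_0=s/2$. In that case
$$Q(g)=2(1\pm r)Q(g_0)\ge2^\theta(s/2)^\theta=s^\theta.$$

*(b)* Let $\beta=\log_2(2\rho)\le0$. We prove $|\mathrm T_\rho g|_1\ge s^\beta$. Summing $\mathrm T_\rho g$ over the last coordinate gives $\mathrm T_\rho g_+$. If $g_+\ne0$, induction therefore yields
$$|\mathrm T_\rho g|_1\ge|\mathrm T_\rho g_+|_1\ge s^\beta.$$
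Otherwise $g_1=-g_0$, and
$$|\mathrm T_\rho g|_1=2\rho\,|\mathrm T_\rho g_0|_1\ge2\rho\,(s/2)^\beta=s^\beta.$$

Apply these inequalities to $g=\mathrm D_ih$ with $m=n-1$, using Lemma 1 for part (b). For parity on a $k$-dimensional subcube, both quantities factor across coordinates. They equal $(2(1-r))^k$ and $(2\rho)^k$, which gives equality. □

### Proof of Corollary 2

Minimize the bounds of Theorem 2 over $1\le s\le2^{n-1}$. The minimum is at $s=1$ when the exponent is nonnegative, and at $s=2^{n-1}$ otherwise. For $\rho>1/2$, adding noise cannot help the optimal adversary, so $\mathsf{Adv}_\rho\ge\mathsf{Adv}_{1/2}\ge2^{-n}$.

For a point function, $\mathrm D_ih$ is supported on one point. Its advantage is therefore $2^{-n}$ and its stable influence is $((1+\rho)/4)^{n-1}$. For parity, these quantities are $\rho^{n-1}/2$ and $\rho^{n-1}$. □

### Proof of Theorem 3

Number the $t$ coordinates $1,\dots,t$, and let $g=\mathrm D_ih$. Let $\mathrm E_j$ average over coordinate $j$. The operators $\mathrm D_j$ and $\mathrm E_k$ commute for $j\ne k$, and each is a contraction in $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For $j\le t$,
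$$\|\mathrm E_jg\|_1\le\|\mathrm E_jh\|_1=1-\mathbf{Inf}_j[h]\le\delta.$$

*Optimal attack.* By Lemma 1, $2\mathsf{Adv}_\rho=\|\mathrm T_\rho g\|_1$. The operator $\mathrm T_\rho$ is the product of the contractions $U_j=\rho I+(1-\rho)\mathrm E_j$, and
$$U_1\cdots U_t=\rho^tI+\sum_{j=1}^t(1-\rho)\rho^{j-1}U_{j+1}\cdots U_t\,\mathrm E_j .$$
The triangle inequality gives the first bound.

*Stable influence.* Split $\sum_S\rho^{|S|}\widehat g(S)^2$ according to the first $j\le t$ that is missing from $S$. The sets containing all $t$ coordinates contribute at most $\rho^t\mathbf{Inf}_i[h]$. The sets whose first missing coordinate is $j$ contribute
$$\rho^{j-1}\mathbf{Stab}_\rho[G_j],\qquad G_j=\mathrm D_1\cdots\mathrm D_{j-1}\mathrm E_jg.$$
We have $\|G_j\|_\infty\le1$ and $\|G_j\|_1\le\delta$. By (1), $\mathbf{Stab}_\rho[G_j]\le\delta^{2/(1+\rho)}$. Summing over $j$ gives the second bound.

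*Examples.* Let $A$ be a set of density $\alpha\le\delta$ in a cube of additional coordinates. Let $\chi=x_1\cdots x_t$, and put
$$g=\mathbf 1_A+(1-\mathbf 1_A)\chi,\qquad h=x_ig.$$
Each of the $t$ coordinates has influence $1-\alpha$. Orthogonality gives
$$\mathbf{Inf}^{(\rho)}_i[h]=\mathbf{Stab}_\rho[\mathbf 1_A]+\rho^t\,\mathbf{Stab}_\rho[1-\mathbf 1_A]\ge\mathbf{Stab}_\rho[\mathbf 1_A]+\rho^t/4.\tag{7}$$
Testing $\mathrm T_\rho g$ against $1$ and against $\chi$ gives
$$2\mathsf{Adv}_\rho\ge\max\{\alpha,\ \rho^t(1-\alpha)\}.\tag{8}$$
Take $A$ to be the largest Hamming ball of density at most $\delta$, and let its dimension grow. By the central limit theorem, $\alpha\to\delta$ and $\mathbf{Stab}_\rho[\mathbf 1_A]\to\Gamma_\rho(\delta)$. □

### Proof of Corollary 3

In the preceding construction, let $A$ be defined by one additional bit, so that $\alpha=1/2$ and $n=t+2$. By the equality in (7), the natural attack has advantage $(1+\rho)(1+\rho^t)/8$. By (8), the optimal attack has advantage at least $1/4$. The difference is at least $(1-\rho)/8-\rho^t/4$. □
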